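# A SUM RULE FOR FINITE-DIFFERENCE ESTIMATORS AND THE COST OF MEETING SEVERAL ERROR CRITERIA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best increment for a simulated finite difference depends on how error is measured. We ask what it costs to produce one estimate that is optimal under several criteria at once. We work with worst-case errors, independent Gaussian noise of known variance, and a known power-law bound on the bias. Increments may be chosen sequentially, and estimators may be nonlinear.

In this setting we find all the undominated large-deviation exponents of consistent schemes. Each is attained without sequential sampling, and all have the same weighted integral over the error tolerance. For central differences, as $n,P\to\infty$, it takes about $(8/27)\,n\log P$ observations to match the minimax $L^p$ error of $n$ observations for every $1\le p\le P$. It takes about $3n$ to do so for $p=2$ and $p=P$ alone. Under cubic bounds on the Taylor remainder, we extend the description of the exponents to gradients and, for moderate deviations, to scalar minimization with known curvature.

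## 1. INTRODUCTION

Finite differences are the usual way to differentiate an objective function $\alpha(\theta)$ that is available only through simulation. GLYNN (1989) gives limit theorems for five such estimators, and remarks that mean square error and mean absolute error typically call for different increments. That remark concerns the sample mean at a single increment. One might hope that a better procedure, free to mix increments, adapt them to the data and combine the results nonlinearly, would serve all the $L^p$ criteria at a bounded cost. We show that it cannot, and we compute the cost. The question does not appear to have been considered before.

The obstruction is easiest to state for central differences. Suppose that each run returns $\alpha(\theta)$ plus independent $N(0,\sigma^2)$ noise, and that the second-order Taylor remainder of $\alpha$ about $\theta_0$ is at most $M|\theta-\theta_0|^3$. Let $e^{-nJ(u)}$ be, to exponential order, the worst-case probability that a consistent scheme with $n$ runs misses $\alpha'(\theta_0)$ by $u$ or more. Then, however the runs are placed,

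$$\int_0^\infty \frac{J(u)}{u^4}\,du\le \frac{1}{12M\sigma^2}, \tag{1.1}$$

and equality holds for every undominated $J$. A scheme tuned to one tolerance $u$ achieves an exponent proportional to $u^3$ there. Since $\int du/u$ diverges, no consistent scheme comes within a constant factor of this at all small tolerances.

Section 2 sets up a Gaussian model that covers the five estimators and determines which exponents can be attained. In Section 3, we compute the budget needed to meet several $L^p$ criteria. Section 4 allows arbitrary evaluations of $\alpha$, with $\theta$ vector-valued, and Section 5 turns to optimization. The proofs are collected in the Appendix.

## 2. ERROR EXPONENTS

### 2.1 The Model

Write $\tau=\alpha'(\theta_0)$, and let $\mu(h)$ be the mean of a difference quotient with increment $h$. For known positive constants $M,\sigma,m,q$, we assume that:

(2.1)

i) $\tau\in\mathbb R$ and the measurable function $\mu$ are unknown, subject to $|\mu(h)-\tau|\le Mh^m$ for all $h>0$;

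ii) an observation at increment $h$ equals $\mu(h)+\sigma h^{-q}Z$, where $Z$ is standard normal and independent of the past.

This is a Gaussian idealization of the framework of FOX and GLYNN (1989) and LAM, ZHANG and ZHANG (2023), with a bias bound of the type used by SACKS and YLVISAKER (1978). Each quotient is computed from fresh runs. Common random numbers (CRN) within a quotient enter through $q$.

It is convenient to label an increment by its *level* $b=Mh^m$, and to write $\mu(b)$ for the mean. An observation at level $b$ has bias at most $b$ and precision (reciprocal variance) $Ab^\nu$, where

$$\nu=2q/m,\qquad A=\sigma^{-2}M^{-\nu}.$$

Set $r=\nu+2$; the optimal convergence rate is $n^{-1/r}$. The estimators of GLYNN (1989) correspond to the following values. The last two columns anticipate Section 3.

| Difference | $(m,q)$ | $\nu$ | $1+2^\nu$ | $\kappa$ |
|---|---|---|---|---|
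| forward | $(1,1)$ | $2$ | $5$ | $3/4$ |
| central | $(2,1)$ | $1$ | $3$ | $8/27$ |
| forward, CRN | $(1,1/2)$ | $1$ | $3$ | $8/27$ |
| central, CRN | $(2,1/2)$ | $1/2$ | $1+\sqrt2$ | $\approx0.152$ |
| order $m$ | $(m,1)$ | $2/m$ | $1+4^{1/m}$ | see (3.2) |

A *procedure of size $n$* picks $n$ levels in turn, each as a possibly randomized function of the earlier observations, and then reports an estimate $\hat\tau$. It is *nonsequential* if its levels are constants. Put

$$\delta(u)=\sup\,\mathbb P\{|\hat\tau-\tau|\ge u\},$$

where the supremum is over all models $(\tau,\mu)$ allowed by (2.1). A *scheme* is a sequence of procedures, one of each size $n$. It is *consistent* if $\delta_n(u)\to0$ for every $u>0$. Its *exponent* is

$$J(u)=\liminf_{n\to\infty}n^{-1}\log(1/\delta_n(u)).$$

If only one tolerance $u$ matters, the best exponent is

$$\max_{b>0}\tfrac12Ab^\nu(u-b)_+^2=c_*u^r,\qquad c_*=2A\nu^\nu/r^r. \tag{2.2}$$

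It is attained by the sample mean at level $b=\nu u/r$, and (A.4) shows that it cannot be exceeded. Minimax problems with a single tolerance are studied by KOROSTELEV (1996) and PUHALSKII and SPOKOINY (1998). Our concern is the whole function $J$.

### 2.2 Combining Several Increments

Let $Y_1,\dots,Y_k$ be independent sample means at fixed levels $b_1,\dots,b_k$, with precisions $w_1,\dots,w_k$. Let $\hat\tau$ be the smallest minimizer of

$$F(t)=\sum_{j=1}^k w_j\big(|Y_j-t|-b_j\big)_+^2. \tag{2.3}$$

This is a maximum likelihood estimator under (2.1). The loss is a squared form of the insensitive loss of VAPNIK (1995).

(2.4) **PROPOSITION.** Assume (2.1). For every $u>0$, the estimator (2.3) satisfies

$$\delta(u)\le 2\prod_{j=1}^k\Big(e^{-w_j(u-2b_j)_+^2/2}+e^{-w_ju^2/2}\Big).$$

The estimator does not depend on $u$. The proof uses normality only through $\mathbb Ee^{sZ}\le e^{s^2/2}$, so the bound also holds for sub-Gaussian noise.

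### 2.3 The Attainable Exponents

For a probability measure $\xi$ on $(0,\infty)$, viewed as an allocation of the budget among levels, define

$$I_\xi(u)=\frac A2\int b^\nu(u-2b)_+^2\,\xi(db).$$

(2.5) **THEOREM.** Assume (2.1). Then:

a) for every consistent scheme there is a $\xi$ such that $J(u)\le I_\xi(u)$ for all $u>0$;

b) for every $\xi$ there is a consistent nonsequential scheme, based on (2.3), with $J=I_\xi$;

c) a function $I$ on $[0,\infty)$ equals some $I_\xi$ if and only if it is continuously differentiable, $I(0)=I'(0)=0$, $I'$ is nondecreasing and convex, and

$$\int_0^\infty\frac{I(u)}{u^{r+1}}\,du=S,\qquad S=\frac{A}{2^\nu\nu(\nu+1)(\nu+2)}. \tag{2.6}$$

We call (2.6) the *sum rule*. It implies that no $I_\xi$ dominates another, so the $I_\xi$ are exactly the undominated exponents of consistent schemes. Within this family, a gain at one tolerance must be paid for at others. Sequential choice of the increments adds nothing.

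Every consistent scheme therefore has

$$\liminf_{u\downarrow0}\,J(u)\,u^{-r}\log(1/u)=0.$$

On the other hand, the allocation $\xi(db)=db/(b\log^2b)$ on $(0,1/e)$ gives $J(u)\sim Su^r/\log^2u$ as $u\downarrow0$. For comparison, a sample mean at a single increment $h_n\to0$ has precision $o(n)$, and so its exponent vanishes identically.

A known bound on the bias is indispensable here. Suppose that a scheme is consistent for every value of $M$. Compare the model $\tau=0$, $\mu(h)=\min\{2u,M'h^m\}$ with the model $\tau=\mu\equiv2u$. Their divergence per observation tends to zero, uniformly in $h$, as $M'\to\infty$. The argument for part a) then gives $J(u)=0$.

The change of measure behind part a) goes back to BAHADUR (1960); see KAUFMANN et al. (2016) for its sequential form. CARPENTIER and LOCATELLI (2016) obtain a logarithmic loss in best-arm identification by making many alternatives compete for one budget. Divergences reduced by a bias allowance occur in POIANI et al. (2024). What makes the present answer exact is that one model, $\mu(b)=\tau+b$, is least favorable for all tolerances simultaneously.

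## 3. SEVERAL $L^p$ CRITERIA

Let $R_p(n)$ be the infimum, over procedures of size $n$, of the worst-case value of $(\mathbb E|\hat\tau-\tau|^p)^{1/p}$. For $\mathcal P\subset[1,\infty)$, let $N(n,\mathcal P)$ be the least size of a procedure whose worst-case $L^p$ error is at most $R_p(n)$ for every $p\in\mathcal P$. Thus $N(n,\mathcal P)/n$ is the factor by which the budget must grow if one estimate is to meet all the criteria in $\mathcal P$.

The existing optimality theory for finite differences fixes the criterion. LAM, LI and ZHANG (2021) show that central differences are minimax for mean square error, up to a constant, among fixed designs. LAM, ZHANG and ZHANG (2023) and LI, LAM and PENG (2026) sharpen the mean square error when the model constants are unknown. For a given design, DONOHO (1994) shows that linear estimators are nearly minimax under each of several losses taken separately. Estimators that work at many confidence levels at once are studied by DEVROYE et al. (2016), for the mean of a heavy-tailed distribution; no design is chosen in that problem.

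### 3.1 Widely Separated Criteria

(3.1) **THEOREM.** Assume (2.1), and fix $p_1\ge1$ and $K\ge2$. If $n\to\infty$ and $p_{k+1}/p_k\to\infty$ for $1\le k<K$, then

$$N(n,\{p_1,\dots,p_K\})/n\to1+(K-1)2^\nu.$$

With about $2n$ observations one can report two estimates, each optimal for its own criterion. A single estimate that is optimal for both takes about $3n$ central differences, or $5n$ forward differences. The theorem gives the exact factor although we have no formula for $R_{p_1}(n)$.

### 3.2 An Interval of Criteria

Define

$$\kappa=\frac{c_*}{rS}=\frac{(2\nu)^{\nu+1}(\nu+1)}{(\nu+2)^{\nu+2}}. \tag{3.2}$$

(3.3) **THEOREM.** Assume (2.1). Then:

a) $N(n,[1,P])\sim\kappa\,n\log P$ as $\min\{n,P\}\to\infty$, and this is achieved by (2.3) with fixed levels;

b) if the procedure must be nonsequential, with $\hat\tau$ an affine function of the observations, the least size lies between two constant multiples of $nP^{\nu/r}$, for all $n,P\ge1$.

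The design in part a) spreads nearly all of the budget evenly in $\log h$. Part b) shows that the nonlinearity of (2.3) is essential: for central differences, it reduces a factor of order $P^{1/3}$ to one of order $\log P$. These results concern widely spread criteria. They do not quantify the cost for the particular pair $\{1,2\}$.

## 4. GRADIENT ESTIMATION

We now drop the requirement that the data be difference quotients. A procedure of size $n$ chooses $n$ points $\theta\in\mathbb R^d$ sequentially. We assume that:

(4.1)

i) $\alpha$ is measurable and twice differentiable at $\theta_0$, and its second-order Taylor remainder at $\theta_0+x$ is at most $M\|x\|_1^3$ in absolute value, for all $x$;

ii) a run at $\theta$ returns $\alpha(\theta)+\sigma Z$, with $Z$ standard normal and independent of the past.

The constants $M$ and $\sigma$ are known. The class in i) is the class $\mathscr A_1$ of LAM, LI and ZHANG (2021). Define $\delta_n$, consistency and $J$ as before, using the Euclidean error in $\nabla\alpha(\theta_0)$. In this section and the next, $I_\xi$ is computed with $\nu=1$ and $A=1/(M\sigma^2)$.

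(4.2) **THEOREM.** Assume (4.1). Then:

a) for every consistent scheme there is a $\xi$ such that $J(u)\le I_\xi(u/\sqrt d)$ for all $u>0$;

b) for every $\xi$, equality is attained by a consistent nonsequential scheme that uses only central differences along the coordinate axes;

c) if $d=1$, then $N(n,[1,P])\sim(8/27)\,n\log P$ as $\min\{n,P\}\to\infty$.

Taking $d=1$ in part a) yields (1.1). At the level of exponents, mixtures of central differences are as good as any other consistent way of sampling $\alpha$.

## 5. LOCATING A MINIMIZER

GLYNN (1989) observes that optimization algorithms converge at the same rates as their gradient estimators. Optimal rates in expectation are now known; see POLYAK and TSYBAKOV (1990), AKHAVAN et al. (2024) and ZHANG et al. (2026). In the scalar case, the correspondence extends to the entire exponent.

Let $H,M,\rho$ be known positive constants with $16M\rho\le H$. We assume that:

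(5.1)

i) $\alpha$ is continuous on $\Lambda=[-2\rho,2\rho]$, and for some $\theta^*\in[-\rho,\rho]$ and all $\theta\in\Lambda$,

$$\big|\alpha(\theta)-\alpha(\theta^*)-\tfrac12H(\theta-\theta^*)^2\big|\le M|\theta-\theta^*|^3;$$

ii) runs are chosen sequentially in $\Lambda$ and obey (4.1) ii).

Then $\theta^*$ is the unique minimizer of $\alpha$. Fix a sequence $a_n\downarrow0$ with $na_n^3\to\infty$. For an estimate $\hat\theta_n$ based on $n$ runs, put

$$\delta_n(u)=\sup_\alpha\mathbb P\{H|\hat\theta_n-\theta^*|\ge ua_n\},\qquad J(u)=\liminf_{n\to\infty}\frac{\log(1/\delta_n(u))}{na_n^3}.$$

(5.2) **THEOREM.** Assume (5.1). Then:

a) if $\delta_n(u)\to0$ for every $u>0$, there is a $\xi$ with $J\le I_\xi$;

b) for every $\xi$ there is such a scheme with $J=I_\xi$.

In particular, (1.1) holds, with the same constant, for every algorithm that satisfies the condition in part a).

## APPENDIX

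**Proof of Proposition 2.4.** Write $Y_j=\tau+\beta_j+w_j^{-1/2}Z_j$, with $|\beta_j|\le b_j$. The function $F$ is convex and differentiable, and

$$-\tfrac12F'(t)=\sum_jw_j\big[(Y_j-b_j-t)_+-(t-Y_j-b_j)_+\big].$$

If $\hat\tau\ge\tau+u$, this sum is nonnegative at $t=\tau+u$. It remains so when each $\beta_j$ is raised to $b_j$. Multiplying by $u$ gives $\sum_j\psi_j(Z_j)\ge0$, where

$$\psi_j(z)=v_j\big[(z-v_j)_+-(s_j-z)_+\big],\qquad v_j=u\sqrt{w_j},\quad s_j=(u-2b_j)\sqrt{w_j}.$$

For $z\ge v_j$ we have $\psi_j(z)=v_j(z-v_j)$. For $z<v_j$ we have $\psi_j(z)\le s_j^+(z-s_j^+)$, since $v_j\ge s_j^+$. Hence

$$\mathbb Ee^{\psi_j(Z_j)}\le\mathbb Ee^{s_j^+(Z_j-s_j^+)}+\mathbb Ee^{v_j(Z_j-v_j)}=e^{-(s_j^+)^2/2}+e^{-v_j^2/2}.$$

Markov's inequality and independence bound $\mathbb P\{\hat\tau\ge\tau+u\}$ by the product of these terms. The other tail is symmetric. ∎

**Proof of Theorem 2.5.** We begin with c). For every $b>0$, a beta integral gives

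$$\frac A2\int_0^\infty b^\nu(u-2b)_+^2u^{-r-1}du=\frac A2\,2^{-\nu}B(3,\nu)=S. \tag{A.1}$$

So $I_\xi$ satisfies (2.6). The other properties follow from $I_\xi'(u)=A\int b^\nu(u-2b)_+\xi(db)$.

Conversely, the stated conditions on $I'$ give $I'(u)=\int(u-2b)_+\pi(db)$ for a locally finite measure $\pi$ on $[0,\infty)$. An atom at $0$ would make (2.6) diverge. Put $\xi(db)=\pi(db)/(Ab^\nu)$. By (A.1) and (2.6), $\xi$ has mass one, and $I=I_\xi$.

Turning to a), let $\mathbb P_0,\mathbb P_1$ be the laws of the history of a procedure under two models whose means differ by $g(b)$. If $b_1,\dots,b_n$ are the levels chosen, set

$$V=\frac A2\sum_ib_i^\nu g(b_i)^2. \tag{A.2}$$

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\mathbb E_0V$. By data processing, this is at least $\mathbb P_0(E)\log(1/\mathbb P_1(E))-\log2$ for any event $E$.

Let model 0 have $\tau=0$ and $\mu(b)=b$. For $u,v>0$, let model 1 have $\tau=u+v$ and $\mu(b)=\max\{b,u+v-b\}$. Both satisfy (2.1), and $g(b)=(u+v-2b)_+$. Let $\xi_n$ be the expected empirical distribution of the levels under model 0; it does not depend on $u$ or $v$. Taking $E=\{\hat\tau<v\}$, we obtain

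$$(1-\delta_n(v))\log(1/\delta_n(u))\le nI_{\xi_n}(u+v)+\log2\qquad(u,v>0). \tag{A.3}$$

Along a subsequence, $\xi_n$ converges vaguely to a measure on $(0,\infty)$ of mass at most one. Add mass anywhere to make it a probability measure $\xi$. The integrand defining $I_\xi(u+v)$ is continuous and vanishes at $0$ and $\infty$. So (A.3) and consistency give $J(u)\le I_\xi(u+v)$. Now let $v\downarrow0$.

For b), let $k=\lceil\log n\rceil$. Take $b_0=1/k$, and let $b_j$ be the $j/(k+1)$-quantile of $\xi$ for $1\le j\le k$. Make $\lfloor n/(k+1)\rfloor$ observations at each level. By Proposition 2.4,

$$\delta_n(u)\le2^{k+2}\exp\Big(-\tfrac12\sum_jw_j(u-2b_j)_+^2\Big).$$

Since $w_0/k\to\infty$ and $b_0\to0$, the scheme is consistent. The empirical distribution of the levels converges weakly to $\xi$, so $J\ge I_\xi$. By a), $J\le I_{\xi'}$ for some $\xi'$. The continuous functions $I_\xi\le I_{\xi'}$ both satisfy (2.6), so they coincide, and $J=I_\xi$. ∎

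**Preliminaries for Section 3.** We need four facts about $R_p(n)$.

*A two-point bound.* Consider the models $\tau=\pm u$, $\mu(b)=\pm(u-b)_+$. A standardized observation is $N(\pm s,1)$, where $0\le s\le s_*=(2c_*u^r)^{1/2}$ by (2.2). It can be generated from an $N(\pm s_*,1)$ variable by scaling and adding independent noise. The sign of $\hat\tau$ is therefore a randomized test based on $n$ such variables. The Neyman-Pearson lemma shows that every procedure of size $n$ has

$$\delta(u)\ge\bar\Phi\big((2nc_*u^r)^{1/2}\big), \tag{A.4}$$

where $\bar\Phi$ is the standard normal tail.

*Fixed $p$.* Average $k$ observations at level $k^{-1/r}b$ and multiply by $k^{1/r}$. The result is an observation at level $b$ from a model with target $k^{1/r}\tau$. Hence $R_p(kn)\le k^{-1/r}R_p(n)$. Since $R_p$ is nonincreasing, $n^{1/r}R_p(n)$ converges to its infimum, which is positive by (A.4). Thus

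$$R_p(n')/R_p(n)\to\lambda^{-1/r}\quad\text{if }n\to\infty\text{ and }n'/n\to\lambda>0. \tag{A.5}$$

*Moments from tails.* Multiplying all observations by a constant $c$ replaces $A$ by $Ac^{-r}$. **In the rest of these preliminaries, and in the next two proofs, we choose units so that $nc_*=1$.** Then $A_0=nA$ depends only on $\nu$. Put

$$u_p=(p/r)^{1/r},\qquad \ell_p=e^{-1/r}u_p,\qquad t_p(u)=pu/u_p-p(1-1/r).$$

The line $t_p$ is the tangent to $u^r$ at $u_p$. Suppose that $\mathbb P\{|X|\ge u\}\le Ce^{-\lambda t_p(u)}$ for all $u>0$. Integration gives

$$\mathbb E|X|^p\le C\,\Gamma(p+1)\,e^{\lambda p(1-1/r)}\big(u_p/(\lambda p)\big)^p.$$

By Stirling's formula, as $p\to\infty$ with $C$ fixed,

$$\|X\|_p\le(1+o(1))\,\omega(\lambda)\,\ell_p,\qquad \omega(\lambda)=\lambda^{-1}e^{(\lambda-1)(1-1/r)}. \tag{A.6}$$

Here $\omega(1)=1$, and $\omega(1+\varepsilon)<1$ for $0<\varepsilon<1/r$. Below, $\varepsilon$ always lies in this range.

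*Large $p$.* Let $b=\nu u_p/r$. By (2.2), the convex function $\frac12A_0b^\nu(u-b)_+^2$ lies below $u^r$ and touches it at $u_p$. Hence

$$\tfrac12A_0b^\nu(u-b)_+^2\ge t_p(u)\qquad(u\ge0). \tag{A.7}$$

The sample mean at level $b$ thus has $\delta(u)\le2e^{-t_p(u)}$. In the other direction, (A.4) gives $R_p(n)\ge u_p\bar\Phi((2p/r)^{1/2})^{1/p}$. So, uniformly in $n$,

$$R_p(n)\sim\ell_p\ \ (p\to\infty),\qquad c_1p^{1/r}\le R_p(n)\le c_2p^{1/r}\ \ (p\ge1), \tag{A.8}$$

with $c_1,c_2>0$ depending only on $\nu$. By Markov's inequality, a procedure of any size whose worst-case $L^p$ error is at most $R_p(n)$ satisfies

$$\delta(u_p)\le\exp\big(-(1-o(1))u_p^r\big)\qquad(p\to\infty). \tag{A.9}$$

**Proof of Theorem 3.1.** *Upper bound.* By (A.5), $\lceil(1+\varepsilon)n\rceil$ observations yield an estimate $\hat\tau_1$ with $L^{p_1}$ error at most $((1+\varepsilon)^{-1/r}+o(1))R_{p_1}(n)$.

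For $2\le k\le K$, define $b_k$ by $(2+\varepsilon)b_k=\nu u_{p_k}/r$. Let $Y_k$ be the mean of $\lceil(1+\varepsilon)(2+\varepsilon)^\nu n\rceil$ observations at level $b_k$, and put $\zeta_k=Y_k-\mathbb EY_k$. Let $\hat\tau_k$ be the point nearest to $\hat\tau_{k-1}$ in the interval

$$[\,Y_k-(1+\varepsilon)b_k,\ Y_k+(1+\varepsilon)b_k\,].$$

(This is the limited-translation device of EFRON and MORRIS (1971).) We report $\hat\tau_K$.

For $k\ge2$ we have $|\hat\tau_k-\tau|\le\nu u_{p_k}/r+|\zeta_k|$, and $\zeta_k$ has precision at least $(1+\varepsilon)A_0(\nu u_{p_k}/r)^\nu$. By (A.6)–(A.8),

$$\|\hat\tau_k-\tau\|_{p_k}\le(\omega(1+\varepsilon)+o(1))R_{p_k}(n).$$

Projection onto an interval increases the distance to $\tau$ by at most the distance from $\tau$ to that interval. So for every $j$,

$$|\hat\tau_K-\tau|\le|\hat\tau_j-\tau|+\sum_{k>j}(|\zeta_k|-\varepsilon b_k)_+.$$

If $\zeta$ is $N(0,s^2)$ and $a,x\ge0$, then $\mathbb P\{|\zeta|>a+x\}\le e^{-a^2/(2s^2)}\mathbb P\{|\zeta|>x\}$. This gives $\|(|\zeta|-a)_+\|_p\le s\sqrt p\,e^{-a^2/(2ps^2)}$. The variance of $\zeta_k$ is $O(p_k^{-\nu/r})$, so for $k>j$,

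$$\|(|\zeta_k|-\varepsilon b_k)_+\|_{p_j}\le Cp_j^{1/r}e^{-cp_k/p_j}=o(R_{p_j}(n)).$$

Thus $\hat\tau_K$ eventually meets all $K$ criteria. Let $\varepsilon\downarrow0$.

*Lower bound.* Take a procedure of size $N$ that meets the criteria. By the upper bound we may assume $N=O(n)$. Fix $L>0$. Call a model *hybrid* if $|\tau|\le L$ and $\mu(b)=b-L$ for all $b>L$; these values are compatible with (2.1) i). Put $n_1=(1-\varepsilon)2^\nu n$.

We claim that, with probability tending to one uniformly over hybrid models, at least $(K-1)n_1$ observations are made at levels above $L$.

Fix $k\ge2$, and write $u=u_{p_k}$ and $u'=u+\sqrt u$. Note that $u\to\infty$. Let model 0 be hybrid, with mean $\mu$. Let model 1 have target $u'$ and mean $\max\{\mu(b),u'-b\}$; it satisfies (2.1) once $u'\ge L$. The difference $g$ of the means obeys $0\le g\le u'+L$, and $g(b)=(u'+L-2b)_+$ for $b>L$. We bound $V$ in (A.2), for $u$ large and a small fixed $\eta>0$:

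- Levels above $u$ contribute nothing.
- Each level in $(\eta u,u]$ contributes at most $2^{-\nu}(u'+L)^r/n$, by (2.2).
- The levels in $(0,\eta u]$ contribute at most $2A_0\eta^\nu u^rN/n$ in total, and we choose $\eta$ to make this at most $\varepsilon u^r/4$.

Let $E$ be the event that $\hat\tau\le\sqrt u$ and fewer than $n_1$ observations have levels in $(\eta u,u]$. Eventually $V\le V_0=(1-\varepsilon/2)u^r$ on $E$.

We can write $d\mathbb P_0/d\mathbb P_1=e^{W-V}$, where $W$ is a sum of conditionally centered Gaussian terms under $\mathbb P_1$ and $\mathbb E_1e^{sW-s^2V}=1$ for every $s$. For $s>1$, Hölder's inequality gives

$$\mathbb P_0(E)\le\big(\mathbb E_1[e^{sW-sV};E]\big)^{1/s}\,\mathbb P_1(E)^{1-1/s}\le e^{(s-1)V_0}\,\delta(u)^{1-1/s}.$$

Take $s=1+\varepsilon/2$. Since $1-\varepsilon/2<1/s$, (A.9) shows that $\mathbb P_0(E)\to0$. Also $\mathbb P_0\{\hat\tau>\sqrt u\}\le R_{p_1}(n)/(\sqrt u-L)\to0$. The $K-1$ intervals $(\eta u_{p_k},u_{p_k}]$ are eventually disjoint and above $L$. This proves the claim.

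We now build a smaller procedure for the criterion $p_1$ alone.

1. Let $\tilde\tau$ be the mean of $\lceil\varepsilon n\rceil$ observations at level 1.
2. Run the given procedure. Answer a request at a level $b\le L$ with a real observation minus $\tilde\tau$. Answer a request at a level $b>L$ with an artificial normal variable of mean $b-L$ and precision $Ab^\nu$.
3. If more than $N-(K-1)n_1$ real observations are requested in step 2, stop and use $0$ as its output.
4. Project the output onto $[-L,L]$ and add $\tilde\tau$.

This procedure has size at most $n'=\lceil\varepsilon n\rceil+\lfloor N-(K-1)n_1\rfloor$, which does not depend on $L$. Put $D=|\tau-\tilde\tau|$. Given $\tilde\tau$ with $D\le L$, step 2 faces a hybrid model with target $\tau-\tilde\tau$, so step 3 intervenes with probability $o(1)$. Hence

$$R_{p_1}(n')^{p_1}\le R_{p_1}(n)^{p_1}+L^{p_1}o(1)+\sup\mathbb E[(2D)^{p_1};D>L].$$

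Since $D\le1+(\varepsilon A_0)^{-1/2}|Z|$, the last term tends to zero as $L\to\infty$, uniformly in $n$. Thus $\limsup R_{p_1}(n')/R_{p_1}(n)\le1$. By (A.5) and monotonicity, $\liminf n'/n\ge1$. Let $\varepsilon\downarrow0$. ∎

**Proof of Theorem 3.3.** *Lower bound in a).* Take a procedure of size $N$ that meets all the criteria in $[1,P]$. With $v=c_2/\varepsilon$, (A.8) gives $\delta(v)\le\varepsilon$. By (A.3) and (A.9), there are a probability measure $\xi$ and a constant $U$, depending only on $\varepsilon$ and $\nu$, such that

$$NI_\xi(u+v)\ge(1-2\varepsilon)(u+v)^r\qquad(U\le u\le u_P).$$

Divide by $(u+v)^{r+1}$ and integrate. The sum rule gives

$$NS\ge(1-2\varepsilon)\log\frac{u_P+v}{U+v}.$$

Since $S=1/(r\kappa n)$ in our units, $N\ge(1-2\varepsilon-o(1))\kappa n\log P$.

*Upper bound in a).* For a small $\eta>0$, use the levels $b_j=e^{j\eta}$, $0\le j\le\lceil(\log P)/(r\eta)\rceil$. Make $\lceil(1+\varepsilon)^2r\kappa\eta n\rceil$ observations at each. Add one further level $c_1/4$, with precision at least a constant $w_*$ to be chosen; this costs $O(n)$ observations. The total size is $((1+\varepsilon)^2+o(1))\kappa n\log P$. We use the estimator (2.3).

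Put $G(u)=\frac12\sum_{j\ge0}w_j(u-2b_j)_+^2$ and $\varphi(x)=x^\nu(1-2x)_+^2$. For $u\le2P^{1/r}$,

$$G(u)\ge(1+\varepsilon)^2u^r\cdot\tfrac12r\kappa A_0\,\eta\sum_{j=0}^\infty\varphi(e^{j\eta}/u).$$

The Riemann sum $\eta\sum_j\varphi(e^{j\eta}/u)$ differs from $\int_{1/u}^\infty\varphi(x)\,dx/x$ by at most $\eta$ times the total variation of $\varphi$. Moreover,

$$\tfrac12r\kappa A_0\int_0^\infty\varphi(x)\,dx/x=r\kappa nS=1.$$

We can therefore fix $\eta$ and $U\ge1$, independent of $n$ and $P$, so that $G(u)\ge(1+\varepsilon)u^r$ on $[U,2P^{1/r}]$. We take $P$ large enough that this interval is nonempty.

Let $p\le P$. On the interval, $G\ge(1+\varepsilon)t_p$. To its right the same holds, because $G$ is convex with $G(0)=0$, and so

$$G(u)\ge(1+\varepsilon)(2P^{1/r})^{r-1}u\ge(1+\varepsilon)pu/u_p.$$

For $u\ge1$ and $b_j\ge1$ we have $u^2-(u-2b_j)_+^2\ge1$. The further level contributes a factor of at most 2 in Proposition 2.4. Hence

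$$\delta(u)\le4e^{-G(u)}\prod_{j\ge0}(1+e^{-w_j/2})\qquad(u\ge1).$$

Since $w_j\ge ce^{j\eta\nu}$, the product is bounded uniformly in $n$ and $P$. For $u\le U$ we have $t_p(u)\le U^r$. It follows that $\delta(u)\le Ce^{-(1+\varepsilon)t_p(u)}$ for all $u>0$, with $C$ independent of $n$, $P$, $p$ and $w_*$. By (A.6) and (A.8), there is a $p_0$, independent of $n$, $P$ and $w_*$, such that all the criteria in $[p_0,P]$ are met.

For $u\ge c_1/2$, Proposition 2.4 also gives

$$\delta(u)\le4e^{-w_*(u-c_1/2)^2/2}\prod_{j\ge0}\big(1+e^{-w_jc_1^2/8}\big).$$

This product is again uniformly bounded. For a large enough constant $w_*$, the $L^{p_0}$ error is thus at most $c_1$. By (A.8), the criteria in $[1,p_0]$ are then met as well. Let $\varepsilon\downarrow0$.

*Part b).* Let the distinct levels be $b_j$, with $n_j$ observations and total weight $\gamma_j$. Finite worst-case error forces $\sum\gamma_j=1$. The worst-case bias is at least $\sum|\gamma_j|b_j$, and the $L^1$ criterion bounds this by $c_2$. So the levels $b_j\le2c_2$ carry total absolute weight at least $1/2$. By the Cauchy-Schwarz inequality, the variance satisfies

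$$s^2\ge\sum_j\frac{\gamma_j^2}{n_jAb_j^\nu}\ge\frac{n}{4A_0(2c_2)^\nu N}.$$

The $L^P$ error is at least $s\|Z\|_P\ge cs\sqrt P$, and it must be at most $c_2P^{1/r}$. Hence $N\ge c'nP^{1-2/r}=c'nP^{\nu/r}$.

Conversely, a sample mean at level $c_1/2$ with precision $4c_1^{-2}P^{\nu/r}$ costs $O(nP^{\nu/r})$ observations. For $p\le P$, its $L^p$ error is at most $\frac12c_1(1+\sqrt p\,P^{-\nu/(2r)})\le c_1p^{1/r}$. ∎

**Proof of Theorem 4.2.** Let $d=1$ first. The two models used for (A.3) are realized by

$$\alpha_0(\theta_0+x)=Mx^3,\qquad \alpha_1(\theta_0+x)=x\max\{Mx^2,\,u+v-Mx^2\}.$$

The two used for (A.4) are realized by $\pm x(u-Mx^2)_+$. All four functions satisfy (4.1) i). For each of them, a run at $\theta_0+x$ with $x\ne0$, divided by $x$, is an observation at level $b=Mx^2$ with precision $Ab$. A run at $\theta_0$ carries no information. So (A.3) and (A.4) remain valid.

Conversely, for any $\alpha$ satisfying (4.1) i), a central difference with $Mh^2=b$ has bias at most $b$ and precision $2Ab$, at a cost of two runs. Every sample mean at a fixed level is therefore available once its sample size is rounded to an even number. This rounding is negligible as $n\to\infty$. The proofs of Theorems 2.5 and 3.3 a) use only (A.3), (A.4) and such sample means. This gives a), b) and c) for $d=1$.

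For general $d$, restrict attention to $\alpha(\theta_0+x)=f(x_1+\dots+x_d)$, with $f$ in the scalar class. These functions satisfy (4.1) i), and every coordinate of the gradient equals $f'(0)$. Averaging the coordinates of a gradient estimate yields an estimate of $f'(0)$ whose error is at most $d^{-1/2}$ times the Euclidean error. Part a) now follows from the scalar case.

For b), apply the scalar scheme with $\lfloor n/d\rfloor$ runs along each axis. The coordinate errors $X_i$ are independent, and the scheme is consistent. For $0<\eta<u$, the event $\{\|X\|_2\ge u\}$ is covered by finitely many events $\{|X_i|\ge v_i\text{ for all }i\}$, with $v$ in a fixed nonnegative grid and $\|v\|_2\ge u-\eta$. The function $s\mapsto I_\xi(\sqrt s)$ is nondecreasing and convex, because $(\sqrt s-2b)_+^2$ is. So each of these events has exponent at least

$$\frac1d\sum_iI_\xi(v_i)\ge I_\xi\big((u-\eta)/\sqrt d\big).$$

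Letting $\eta\downarrow0$ gives $J(u)\ge I_\xi(u/\sqrt d)$. Part a) and the sum rule force equality. ∎

**Proof of Theorem 5.2.** For a), take $\alpha_0(\theta)=\frac12H\theta^2+M\theta^3$, for which $\theta^*=0$. Put $s=(u+v)a_n/H$. Let $\alpha_1(\theta)$ be the point nearest to $\alpha_0(\theta)$ in the interval with center $\frac12H(\theta+s)^2-\frac12Hs^2$ and radius $M|\theta+s|^3$. For large $n$, $\alpha_1$ satisfies (5.1) i) with $\theta^*=-s$.

Write $x=|\theta|$. By convexity, $|\theta+s|^3\ge x^3-3sx^2$. Since $3Mx\le H$ on $\Lambda$,

$$|\alpha_1(\theta)-\alpha_0(\theta)|=\big(|Hsx-Mx^3|-M|\theta+s|^3\big)_+\le x\big((H+3Mx)s-2Mx^2\big)_+.$$

The right side vanishes unless $x^2\le Hs/M$, and $Hs/M\to0$. For large $n$ it is therefore at most $x((u+2v)a_n-2Mx^2)_+$. Assign to a run at $\theta$ the level $b=Mx^2/a_n$. Its contribution to the divergence is then at most $\frac12a_n^3Ab(u+2v-2b)_+^2$.

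Using the event $\{H|\hat\theta_n|<va_n\}$, we obtain (A.3) with right side $na_n^3I_{\xi_n}(u+2v)+\log2$. Here $\xi_n$ is determined by $\alpha_0$ alone. We conclude as in Theorem 2.5 a).

For b), note that if $|\theta-\theta^*|\le y\le h$ and $\theta\pm h\in\Lambda$, then (5.1) i) gives

$$\Big|\frac{\alpha(\theta+h)-\alpha(\theta-h)}{2h}-H(\theta-\theta^*)\Big|\le M(h^2+3y^2). \tag{A.10}$$

We first locate $\theta^*$ roughly. Put $\rho_i=2^{-i}\rho$ and $\vartheta_0=0$. Let $D_i$ be the mean of $\lceil na_n^{1/6}\rceil$ central differences at $\vartheta_i$ with increment $\rho_i$. Let $\vartheta_{i+1}$ be the projection of $\vartheta_i-D_i/H$ onto $[-\rho,\rho]$. Stop at the first $i$ with $\rho_i\le a_n^{2/3}$, and call the current point $\tilde\theta$. There are $O(\log(1/a_n))$ stages, and they use $o(n)$ runs.

If $|\vartheta_i-\theta^*|\le\rho_i$, the bias in (A.10) is at most $4M\rho_i^2\le H\rho_i/4$. Then $|\vartheta_{i+1}-\theta^*|\le\rho_{i+1}$, unless the noise in $D_i$ exceeds $H\rho_i/4$ in absolute value. The latter has probability at most $2\exp(-cna_n^{17/6})$. Summing over the stages, we find that

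$$(na_n^3)^{-1}\log\sup_\alpha\mathbb P\{|\tilde\theta-\theta^*|>a_n^{2/3}\}\to-\infty.$$

Now take the levels $b_0,\dots,b_k$ from the proof of Theorem 2.5 b). Let $k\to\infty$ so slowly that

$$k^3=o(na_n^3),\qquad a_n^{1/3}=o(\min_jb_j),\qquad a_n\max_jb_j\to0.$$

Define $h_j$ by $M(h_j^2+3a_n^{4/3})=a_nb_j$. Then $Mh_j^2\sim a_nb_j$ uniformly in $j$, and $a_n^{2/3}\le h_j\le\rho$ for large $n$. Divide the remaining runs equally among central differences at $\tilde\theta$ with these increments. Let $Y_j$ be their means, divided by $a_n$.

Condition on $\tilde\theta$, with $|\tilde\theta-\theta^*|\le a_n^{2/3}$. By (A.10), $Y_j$ estimates $\tau=H(\tilde\theta-\theta^*)/a_n$ with bias at most $b_j$. Its precision is $(1+o(1))na_n^3Ab_j/(k+1)$. Apply (2.3), and report $\hat\theta_n=\tilde\theta-a_n\hat\tau/H$. The argument for Theorem 2.5 b), with $na_n^3$ in place of $n$, gives $\delta_n(u)\to0$ and $J=I_\xi$. ∎
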